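# Minimax risk for Hölder regression learning with arbitrary design and dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of a Hölder function of any order $s>0$ on $\mathbb R^n$ from $\alpha$-mixing samples with bounded outputs. For every given input distribution and every given test distribution, we determine the minimax mean squared error up to constants independent of both distributions and of the sample size. The mixing bound must satisfy a summability condition, which covers independent sampling, exponential mixing, and polynomial mixing of order greater than one. The risk is the integral of a squared pointwise modulus, computed for the worst thinning of the input distribution that the mixing bound permits. It is attained by a relaxed form of moving least squares whose weights use the smoothness, the two distributions, and the mixing bound. The lower bound rests on a Whitney-type theorem: for any measure, a bounded number of families of disjointly supported functions is extremal, up to a constant, at all points simultaneously.

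**MSC:** 62G08; 62C20; 68Q32; 41A63

**Keywords:** Moving least-squares; Minimax risk; Mixing sequence; Scattered data; Whitney extension

## 1 Introduction

The moving least-squares (MLS) method approximates a function from scattered data by solving a separate fitting problem at every point. In learning theory it is nevertheless judged by a global error [1, 2]. This raises two questions. How small can the global error be, for a given scattering of the inputs and a given amount of dependence? Can this error be read off from the problems at single points?

We first fix the setting. Let $\rho$ be a Borel probability measure on $\mathbb R^n\times[-M,M]$, where $M\ge1$. Its input marginal $\mu=\rho_X$ is called the design, and $f_\rho(x)=\int y\,d\rho(y|x)$ is the regression function. We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from a strictly stationary sequence with marginal $\rho$. Write $s=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$. We assume that a specified version of $f_\rho$ lies in the unit ball of the Hölder norm

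$$\|f\|_s=\max\Big\{\max_{|\gamma|\le k}\|\partial^\gamma f\|_\infty,\ \max_{|\gamma|=k}\sup_{x\ne u}\frac{|\partial^\gamma f(x)-\partial^\gamma f(u)|}{|x-u|^\theta}\Big\}. \tag{1.1}$$

The error is measured by $\|f\|_Q^2=\int f^2dQ$, where $Q$ is any Borel probability measure. The usual choice is $Q=\mu$, and other choices describe covariate shift.

In the Backus–Gilbert form of MLS [3], the coefficients of the data minimize a weighted sum of squares subject to exact reproduction of polynomials. Exact reproduction can be impossible or too costly on a degenerate design. We therefore consider the algorithms

$$f_{\mathbf z}(x)=\frac1m\sum_{i=1}^m g_x(x_i)y_i, \tag{1.2}$$

and replace the constraint by a penalty on the reproduction error

$$\mathcal D_x(g)=\sup_{\|f\|_s\le1}\Big|f(x)-\int gf\,d\mu\Big|. \tag{1.3}$$

Guo and Ye [1] analyzed classical MLS with exponentially mixing samples. They assumed a lower bound on the masses of balls, a norming condition, and that $f_\rho$ belongs to the finite-dimensional hypothesis space. Optimal rates for regular designs go back to Stone [4]. Special irregular designs are treated in [5, 6], and randomly scattered nodes in [7]. Covariate shift is studied for $s\le1$ in [8, 9]. For mixing data, see [10] for local polynomials and [11] for entropy bounds.

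The closest general results concern convex classes. Donoho [12] showed that, in Gaussian models, the risk at one point is governed by a modulus of continuity and is nearly attained by a linear method. The global risk is understood for hyperrectangles [13] and ellipsoids [14], and up to logarithmic factors for intersections of ellipsoids [15]. It can be far smaller than the integral of the pointwise risks, as happens for Sobolev balls, because different points have different worst functions. We prove that this never happens for Hölder balls with independent data, whatever the design and the smoothness, and we identify the effect of dependence. To our knowledge, a characterization for every pair $(\mu,Q)$ with $s>1$ is new even for independent samples.

**Definition 1.1** For $z_i=(x_i,y_i)$, the $\alpha$-mixing coefficient $\alpha_i$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $j\ge1$, $E\in\sigma(z_1,\dots,z_j)$, and $F\in\sigma(z_{j+i},z_{j+i+1},\dots)$. It never exceeds $1/4$. A *mixing bound* is a sequence $a$ with $1/4\ge a_1\ge a_2\ge\dots\ge0$. We call it *regular* if, for some $A\ge0$,

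$$\sum_{i\ge j}a_i\le A\,j\,a_j,\qquad\forall j\ge1. \tag{1.4}$$

Independent sampling corresponds to $a=0$, which is regular. So are $a_i=\min\{1/4,\bar\alpha i^{-b}\}$ for $b>1$ and the exponential bound of [1],

$$a_i=\min\{1/4,\ \bar\alpha\exp(-\bar c\,i^\beta)\},\qquad\bar\alpha,\bar c,\beta>0. \tag{1.5}$$

Section 2 states the results and the error decomposition. Section 3 treats the sample error, and Sect. 4 the local modulus. The main results are proved in Sect. 5.

## 2 Main results and error decomposition

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$ and $s$. The ball $B(x,r)$ is closed, and $2B$ is the ball concentric with $B$ of twice the radius.

**Definition 2.1** For a Borel measure $\nu$ on $\mathbb R^n$, let $N_\nu(f)=\max\{\|f\|_s,\|f\|_{L^2(\nu)}\}$. The *local modulus* of $\nu$ is

$$\omega(x;\nu)=\sup\{|f(x)|:N_\nu(f)\le1\}. \tag{2.1}$$

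It is continuous in $x$, being the supremum of an equicontinuous family.

**Definition 2.2** The set $\mathcal T$ of *admissible holding times* consists of the Borel functions $T:\mathbb R^n\to\{1,2,\dots\}$ with $\mu(T>i)\le a_i$ for all $i\ge1$. We write $m\mu/T$ for the measure with density $m/T$ with respect to $\mu$, and set

$$\Omega_m(\mu,Q,a)=\sup_{T\in\mathcal T}\int\omega(x;m\mu/T)^2\,dQ(x). \tag{2.2}$$

The minimax risk is

$$\mathcal R_m(\mu,Q,a)=\inf_{\hat f}\ \sup\ E\|\hat f-f_\rho\|_Q^2. \tag{2.3}$$

The supremum runs over all $f_\rho$ with $\|f_\rho\|_s\le1$ and all strictly stationary sequences with design $\mu$, regression function $f_\rho$, $|y_i|\le M$, and $\alpha_i\le a_i$. The infimum runs over all measurable estimators, which may depend on $s$, $\mu$, $Q$, and $a$.

**Theorem 2.1** *Let $s>0$ and $m\ge1$, and let $\mu$ and $Q$ be any Borel probability measures on $\mathbb R^n$. If $a$ satisfies (1.4), then*

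$$c\,\Omega_m(\mu,Q,a)\le\mathcal R_m(\mu,Q,a)\le C(1+A)M^2\,\Omega_m(\mu,Q,a). \tag{2.4}$$

*The upper bound is attained by an algorithm of the form (1.2). The lower bound holds for every mixing bound.*

*Remark 2.1* Dependence thus acts as a spatial thinning. The sample size $m$ becomes $m/T(x)$ at $x$, and the mixing bound limits the mass of the region where $T$ is large. For independent samples $T\equiv1$, and the global minimax risk is comparable to the $Q$-integral of the pointwise minimax risks.

The key to the lower bound is the following deterministic result.

**Theorem 2.2** *There is an integer $L=L(n,s)$ with the following property. For every Borel measure $\nu$ on $\mathbb R^n$, finite or not, there are countable families of functions $\mathcal G_1,\dots,\mathcal G_L$ such that:*

(i) *each member $\phi$ satisfies $N_\nu(\phi)\le1$ and is supported in a ball $B_\phi$ of radius at most $1/4$;*

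(ii) *within each family, the balls $2B_\phi$ are pairwise disjoint;*

(iii) *$\sup\{|\phi(x)|:\phi\in\mathcal G_1\cup\dots\cup\mathcal G_L\}\ge c\,\omega(x;\nu)$ for every $x\in\mathbb R^n$.*

*Remark 2.2* Ordinary bump functions do not suffice when $s>1$. Let $\nu$ be a very large measure spread along the graph of a function $\psi$ with $\|\psi\|_s\le1$, and let $x\in\mathbb R^2$ lie at a small distance $t$ from the graph. A bump that avoids the graph has height of order $t^s$. A cutoff of $u_2-\psi(u_1)$ shows that $\omega(x;\nu)\ge ct$. The extremal functions must therefore follow the geometry of the design.

The same principle holds for deterministic scattered nodes.

**Theorem 2.3** *Let $x_1,\dots,x_m\in\mathbb R^n$ be fixed, and let $y_i=f(x_i)+\sigma_i\xi_i$, with known $\sigma_i>0$ and independent standard normal $\xi_i$. Put $\nu=\sum_i\sigma_i^{-2}\delta_{x_i}$. For every $Q$ and $0<p<\infty$,*

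$$\inf_{\hat f}\sup_{\|f\|_s\le1}E\int|\hat f-f|^p\,dQ\asymp\int\omega(x;\nu)^p\,dQ(x),$$

*with constants depending only on $n,s,p$. The upper bound is attained by $\sum_iw_i(x)y_i$, where*

$$w(x)=\arg\min_{w\in\mathbb R^m}\Big\{\sup_{\|f\|_s\le1}\Big|f(x)-\sum_iw_if(x_i)\Big|^2+\sum_i\sigma_i^2w_i^2\Big\}. \tag{2.5}$$

Next we express the risk through the local window width

$$h(x;\nu)=\sup\{r\in(0,1]:r^{2s}\nu(B(x,r))\le1\}. \tag{2.6}$$

For finite $\nu$, this function is bounded away from zero. It is 1-Lipschitz, since $B(u,r-|x-u|)\subset B(x,r)$.

**Theorem 2.4** *Assume (1.4), and let $\ell_m=\min\{i\ge1:a_i\le1/m\}$. For every $s>0$ and every design $\mu$,*

$$c\int h(x;m\mu)^{2s}d\mu\le\mathcal R_m(\mu,\mu,a)\le C(1+A)M^2\int h(x;m\mu/\ell_m)^{2s}d\mu. \tag{2.7}$$

*For independent samples $\ell_m=1$, so the two sides match. If $s\le1$, then $\omega(x;\nu)\asymp h(x;\nu)^s$ for all $x$ and all finite $\nu$.*

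*Remark 2.3* Under (1.5), $\ell_m=O(\log^{1/\beta}m)$. The effective sample size is therefore at least of order $m/\log^{1/\beta}m$ for every design, whereas [1] works with the order $m^{\beta/(1+\beta)}$.

*Remark 2.4* When $s>1$, one cannot replace $\omega$ by $h^s$ in (2.2), even for $Q=\mu$. Take $n=1$, $a_i=i^{-2}/4$, $m=j^3$, $t=j^{-1/(2s)}$, and $\mu=(1-a_j)\delta_0+a_j\delta_t$. Every $T\in\mathcal T$ has $T(0)=1$, which gives $\int h(x;m\mu/T)^{2s}d\mu\le C/m$. But $T(t)=j$ is admissible, and a cutoff of the function $u\mapsto u$ then gives $\Omega_m\ge ca_jt^2\ge cj^{1-1/s}/m$.

The last theorem concerns the knowledge of $\mu$ used by the algorithm.

**Theorem 2.5** *Consider independent samples, with $\mu$ and $Q$ supported in $[-1,1]^n$.*

(i) *If $s>n/2$, then algorithm (2.5) with $\sigma_i=1$, which uses neither $\mu$ nor $Q$, has worst-case risk at most $CM^2\mathcal R_m(\mu,Q,0)$.*

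(ii) *If $1<s<(n-1)/4$, then any estimators $\hat f_m$ that may depend on $Q$ but not on $\mu$ satisfy*

$$\sup_{\mu,Q}\frac{\sup E\|\hat f_m-f_\rho\|_Q^2}{\mathcal R_m(\mu,Q,0)}\longrightarrow\infty,\qquad m\to\infty,$$

*where the inner supremum is that of (2.3).*

Thus the dependence on $\mu$ in Theorem 2.1 cannot be removed in general. We do not settle this question for the other values of $s$ or for dependent samples. When (1.4) fails, we prove only the lower bound in (2.4).

For the upper bound we use the decomposition

$$E\|f_{\mathbf z}-f_\rho\|_Q^2\le\int\mathcal D_x(g_x)^2\,dQ(x)+\mathcal S,\qquad\mathcal S:=\int\operatorname{Var}f_{\mathbf z}(x)\,dQ(x), \tag{2.8}$$

which holds because $Ef_{\mathbf z}(x)=\int g_xf_\rho\,d\mu$. We call $\mathcal S$ the sample error.

## 3 Estimates for the sample error

For a nonnegative random variable $V$, let $V^*$ be its nonincreasing rearrangement on $(0,1)$. We use the Hilbert space form of Rio's covariance inequality, due to Merlevède, Peligrad, and Utev [16].

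**Lemma 3.1** *There is an absolute constant $C_0$ such that, if $\xi,\xi'$ are bounded random vectors in a separable Hilbert space whose $\sigma$-algebras have mixing coefficient $\alpha$, then*

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C_0\int_0^\alpha\|\xi\|^*(v)\,\|\xi'\|^*(v)\,dv.$$

Assume (1.4), and put $\kappa(v)=1+\#\{i\ge1:a_i>v\}$ for $0<v\le1$. Since $a_{\kappa(v)}\le v$,

$$\int_0^v\kappa=v+\sum_{i\ge1}\min\{a_i,v\}\le(1+A)\,v\,\kappa(v). \tag{3.1}$$

Define

$$\mathcal C=\Big\{T\in L^1(\mu):\ T\ge1,\ \int_ET\,d\mu\le\int_0^{\mu(E)}\kappa\ \text{ for all Borel }E\Big\}.$$

This set is convex, closed, bounded, and uniformly integrable. Hence it is weakly compact in $L^1(\mu)$.

The next bound expresses dependence through a weight function, as in Viennet's inequality for absolutely regular sequences [17]. Here the weight may depend on the algorithm.

**Proposition 3.1** *Let $V_1,\dots,V_I$ be disjoint Borel sets, $q_j=Q(V_j)$, and $g_1,\dots,g_I$ bounded Borel functions. Take $g_x=g_j$ for $x\in V_j$, and $g_x=0$ elsewhere. Then there is $T\in\mathcal C$ such that every process in (2.3) satisfies*

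$$\mathcal S\le\frac{CM^2}{m}\sum_jq_j\int Tg_j^2\,d\mu. \tag{3.2}$$

*Proof* Let $G=\sum_jq_jg_j^2$ and $\xi_i=y_i(\sqrt{q_j}\,g_j(x_i))_{j\le I}$. Then $\|\xi_i\|^2\le M^2G(x_i)$, and Lemma 3.1 gives

$$\mathcal S=E\Big\|\frac1m\sum_{i=1}^m(\xi_i-E\xi_i)\Big\|^2\le\frac{M^2}m\Big(\int_0^1G^*+2C_0\sum_{i\ge1}\int_0^{a_i}G^*\Big)\le\frac{CM^2}m\int_0^1\kappa\,G^*.$$

Couple $X\sim\mu$ with a uniform variable $U$ so that $G(X)=G^*(U)$, and set $T(X)=E[\kappa(U)\mid X]$. Then $\int TG\,d\mu=\int_0^1\kappa G^*$. Also $T\in\mathcal C$, because $\kappa$ is nonincreasing and at least 1. □

**Lemma 3.2** *For every $T\in\mathcal C$ there is $T'\in\mathcal T$ with $T\le(1+A)T'$.*

*Proof* Take a finite Borel version of $T$, and let $T'=\lceil T/(1+A)\rceil$. Suppose that $E=\{T'>i\}=\{T>(1+A)i\}$ has mass $v>0$. By (3.1),

$$(1+A)iv<\int_ET\,d\mu\le(1+A)v\kappa(v).$$

Thus $\kappa(v)>i$, which means $a_i>v$. □

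Conversely, every admissible holding time is realized by a process. Sequences that stay long at rare states are a standard way to show that mixing conditions are sharp [18]. The following version has exactly the prescribed marginal and does not require (1.4).

**Proposition 3.2** *Let $T\in\mathcal T$ and $\nu=m\mu/T$. To every $f$ with $\|f\|_s\le1/2$ one can assign a strictly stationary sequence with design $\mu$, outputs $\pm1$, regression function $f$, and $\alpha_i\le a_i$, so that the laws $P_f$ of the first $m$ terms satisfy*

$$\mathrm{KL}(P_f,P_{f'})\le\tfrac{32}9N_\nu(f-f')^2. \tag{3.3}$$

*Proof* Let $\rho_f$ be the law with design $\mu$, outputs $\pm1$, and regression function $f$. Put $F(t)=\mu(T\le t)$, so that $F(1)\ge3/4$. Let $p_1=1$, and for $t\ge2$ define $p_t\in[0,1)$ by $(1-p_t)^t=F(t-1)/F(t)$. Using $p\le-\log(1-p)$ when $t\ge2$, we get

$$p_t\le\frac{4\mu(T=t)}{3t},\qquad t\ge1. \tag{3.4}$$

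Declare each block $\{l,\dots,l+t-1\}$, $l\in\mathbb Z$, active with probability $p_t$. Give each active block of length $t$ a mark drawn from $\rho_f(\cdot\mid T(x)=t)$. All these choices are independent. Let $z_i$ be the mark of the longest active block containing $i$, with ties resolved in favor of the latest starting point.

The probability that no active block longer than $t$ contains $i$ is $\prod_{t'>t}(1-p_{t'})^{t'}=F(t)$. Hence $z_i$ is well defined and has law $\rho_f$. The sequence is strictly stationary.

The variables $z_1,\dots,z_j$ depend only on blocks starting at or before $j$. Recompute $z_{j+i},z_{j+i+1},\dots$ without these blocks. The resulting sequence is independent of $z_1,\dots,z_j$. It differs from the original one only if an active block longer than $i$ contains $j$, an event of probability $1-F(i)\le a_i$. Consequently $\alpha_i\le a_i$.

Finally, $z_1,\dots,z_m$ are determined by the blocks meeting $\{1,\dots,m\}$, of which $m+t-1$ have length $t$. Only the outputs depend on $f$. Their divergence at an input $x$ is at most $(f-f')^2(x)/(1-f'(x)^2)\le\frac43(f-f')^2(x)$. By independence, data processing, and (3.4),

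$$\mathrm{KL}(P_f,P_{f'})\le\frac{16}9\int\Big(\frac mT+1\Big)(f-f')^2d\mu\le\frac{32}9N_\nu(f-f')^2.\qquad□$$

## 4 Estimates for the local modulus

In this section $\nu$ is fixed and $N=N_\nu$. We begin with the duality familiar from optimal recovery [12].

**Lemma 4.1** *If $\nu$ is finite, then for every $x$ there is $w\in L^2(\nu)$ with*

$$\sup_{\|f\|_s\le1}\Big|f(x)-\int wf\,d\nu\Big|+\|w\|_{L^2(\nu)}\le\omega(x;\nu).$$

*Proof* Give the product of the Hölder space and $L^2(\nu)$ the maximum norm. The functional $(f,f)\mapsto f(x)$ on the diagonal has norm $\omega(x;\nu)$. Extend it by the Hahn–Banach theorem. The norm of the extension is the sum of the norms of its two components, and the second component is represented by some $w$. □

We now prepare the proof of Theorem 2.2. The use of convex sets of attainable jets, their approximation by ellipsoids, and their comparison with Taylor norms across scales come from work on Whitney's extension problem [19–21]. In place of the extension arguments of those papers, we use a decomposition by singular values.

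Let $\mathcal P$ be the space of polynomials of degree at most $k$, and $d=\dim\mathcal P$. Let $J_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. Define the Euclidean norms

$$|P|_{x,r}^2=\sum_{|\gamma|\le k}r^{2(|\gamma|-s)}|\partial^\gamma P(x)|^2.$$

They satisfy

$$(R/r)^\theta|P|_{x,R}\le|P|_{x,r}\le(R/r)^s|P|_{x,R},\qquad0<r\le R, \tag{4.1}$$

and Taylor's formula gives

$$|J_uf|_{u,r}\le C\big(|J_xf|_{x,r}+\|f\|_s\big),\qquad|x-u|\le r. \tag{4.2}$$

Fix a smooth $\chi$ with values in $[0,1]$, supported in $B(0,1/4)$ and equal to 1 near the origin. Put $\chi_{x,r}=\chi((\cdot-x)/r)$. By (4.2) and Leibniz's rule,

$$N(\chi_{x,r}f)\le C\big(N(f)+|J_xf|_{x,r}\big),\qquad0<r\le1. \tag{4.3}$$

Let $\mathcal P_x=\{J_xf:N(f)<\infty\}$ and $d(x)=\dim\mathcal P_x$. This space carries the quotient norm $\inf\{N(f):J_xf=P\}$, which is at least $d^{-1/2}|P|_{x,1}$. By John's theorem, there is a Euclidean norm $[\cdot]_x$ on $\mathcal P_x$ lying between the quotient norm and $\sqrt d$ times it. In particular,

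$$[J_xf]_x\le\sqrt d\,N(f),\quad\text{and every }P\in\mathcal P_x\text{ equals }J_xf\text{ for some }f\text{ with }N(f)\le2[P]_x. \tag{4.4}$$

For $i\le d(x)$, consider the singular values

$$\lambda_i(x,r)=\max_{\substack{V\subset\mathcal P_x\\ \dim V=i}}\ \min_{0\ne P\in V}\frac{|P|_{x,r}}{[P]_x}.$$

By (4.1), each is continuous in $r$, decreases strictly from $\infty$ to 0, and satisfies

$$\lambda_i(x,r)\ge(R/r)^\theta\lambda_i(x,R),\qquad r\le R. \tag{4.5}$$

Given $\Lambda\ge\sqrt d$, define the *critical radii* by $\lambda_i(x,r_i(x))=\Lambda$, and put $r_i(x)=0$ for $d(x)<i\le d$. Then $1\ge r_1(x)\ge\dots\ge r_d(x)$. These $d$ radii take the place of the single window width of MLS. They may be very different from each other, but each varies slowly in $x$.

**Lemma 4.2** *One can choose $\Lambda$ and $K\ge1$, depending only on $n$ and $s$, so that*

$$|x-u|\le\max\{r_i(x),r_i(u)\}\quad\Longrightarrow\quad K^{-1}r_i(x)\le r_i(u)\le Kr_i(x).$$

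*Proof* We may assume that $r=r_i(x)\ge r_i(u)$ and $r>0$. Applying (4.4) to an orthonormal basis, we obtain a linear map $P\mapsto f_P$ on $\mathcal P_x$ with $J_xf_P=P$ and $N(f_P)\le2\sqrt d\,[P]_x$. Put $SP=J_uf_P$. By (4.4) and (4.2),

$$[SP]_u\le2d\,[P]_x,\qquad|P|_{x,r}\le C_1\big(|SP|_{u,r}+[P]_x\big),$$

where $C_1\ge1$ depends only on $n$ and $s$. Choose $\Lambda=(2d+1)C_1$.

There is an $i$-dimensional subspace on which $|P|_{x,r}\ge\Lambda[P]_x$. On this subspace,

$$|SP|_{u,r}\ge2d\,[P]_x\ge[SP]_u.$$

So $S$ is injective there, $d(u)\ge i$, and $\lambda_i(u,r)\ge1$. By (4.5), $r_i(u)\ge r/K$ with $K=\Lambda^{1/\theta}$. □

Fix this $\Lambda$, and combine the two norms on $\mathcal P_x$:

$$\|P\|_{x,r}^2=[P]_x^2+|P|_{x,r}^2.$$

The next lemma allows us to pass from one critical radius to the next at a bounded cost, however many scales lie between them.

**Lemma 4.3** *Let $i\le d(x)$, $0<\eta\le1$, and $\|P\|_{x,\eta r_i(x)}\le1$. Then $P=P_++P_-$ in $\mathcal P_x$, where*

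$$\|P_+\|_{x,r_i(x)}\le C\eta^\theta.$$

*Moreover, $P_-=0$ if $i=d(x)$, and $\|P_-\|_{x,r_{i+1}(x)}\le C$ otherwise. The constant does not depend on $\eta$.*

*Proof* We omit $x$ from the notation. If $i=d(x)$, then (4.5) and (4.1) give $[P]\le\eta^\theta/\Lambda$ and $|P|_{r_i}\le\eta^\theta$, so we take $P_+=P$. If $i<d(x)$ and $\eta r_i\le r_{i+1}$, we take $P_-=P$.

In the remaining case let $t_l=\max\{2^{-l}\eta r_i,\,r_{i+1}\}$ for $0\le l\le l^*$, where $l^*$ is the first index with $t_l=r_{i+1}$. Then

$$t_l\le2^{1-l}\eta r_i,\qquad t_l\le2t_{l+1}\quad(l<l^*).$$

Let $\Pi_l$ be the projection onto the first $i$ singular vectors at radius $t_l$, along the remaining ones. It is orthogonal for both $[\cdot]$ and $|\cdot|_{t_l}$. Define $R_0=P$ and $R_{l+1}=R_l-\Pi_lR_l$ for $0\le l\le l^*$.

Orthogonality gives $[R_l]\le1$ for all $l$. Since $R_{l+1}$ is spanned by the remaining singular vectors and $t_l\ge r_{i+1}$,

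$$|R_{l+1}|_{t_l}\le\lambda_{i+1}(t_l)\,[R_{l+1}]\le\Lambda. \tag{4.6}$$

Together with (4.1) and $|R_0|_{t_0}\le1$, this yields $|R_l|_{t_l}\le2^s\Lambda$ for $0\le l\le l^*$. Hence $|\Pi_lR_l|_{t_l}\le2^s\Lambda$. By (4.5) and (4.1),

$$[\Pi_lR_l]\le\frac{2^s\Lambda}{\lambda_i(t_l)}\le2^s\Big(\frac{t_l}{r_i}\Big)^\theta,\qquad|\Pi_lR_l|_{r_i}\le2^s\Lambda\Big(\frac{t_l}{r_i}\Big)^\theta.$$

Summing a geometric series, we see that $P_+=\sum_{l=0}^{l^*}\Pi_lR_l$ has the required bound. For $P_-=R_{l^*+1}$ we have $[P_-]\le1$, and $|P_-|_{r_{i+1}}\le\Lambda$ by (4.6). □

## 5 Proofs of the main results

We start with Theorem 2.2, on which the other results depend.

*Proof of Theorem 2.2* Let $0<\eta\le1$, to be chosen below. For each $i\le d$, take a maximal subset $U_i$ of $\{r_i>0\}$ whose distinct points satisfy

$$|u-u'|\ge\eta\min\{r_i(u),r_i(u')\}.$$

It is countable, since its part in $\{r_i\ge1/j\}$ is uniformly separated for each $j$.

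Call $u,u'\in U_i$ neighbors if $B(u,r_i(u)/2)$ meets $B(u',r_i(u')/2)$. By Lemma 4.2, the neighbors of $u$ lie in $B(u,Kr_i(u))$ and are $\eta r_i(u)/K$-separated. Their number is therefore at most $(1+2K^2/\eta)^n$. Greedy coloring splits $U_i$ into at most $1+(1+2K^2/\eta)^n$ classes, none of which contains two neighbors.

For $u\in U_i$, choose an orthonormal basis $\{P_b\}_{b\le d(u)}$ of $(\mathcal P_u,\|\cdot\|_{u,r_i(u)})$. By (4.4) and (4.3), there are functions $\phi_{i,u,b}$ with

$$J_u\phi_{i,u,b}=P_b,\qquad N(\phi_{i,u,b})\le C_2,\qquad\operatorname{supp}\phi_{i,u,b}\subset B(u,r_i(u)/4),$$

where $C_2$ does not depend on $\eta$. Group them by $i$, by $b$, and by the color of $u$. After division by $C_2$, these families satisfy (i) and (ii).

To prove (iii), fix $x$. We may assume $d(x)\ge1$, since otherwise $\omega(x;\nu)=0$. Put

$$G=\sup_{i,u,b}|\phi_{i,u,b}(x)|,\qquad W_i=\sup\{|P(x)|:P\in\mathcal P_x,\ \|P\|_{x,r_i(x)}\le1\}$$

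for $i\le d(x)$, and $W_{d(x)+1}=0$. These numbers are finite. We claim that

$$W_i\le C_3\big(G+\eta^\theta W_i+W_{i+1}\big), \tag{5.1}$$

with $C_3$ independent of $\eta$.

Let $\|P\|_{x,r_i(x)}\le1$, and choose $f$ with $J_xf=P$ and $N(f)\le2$. By maximality, there is $u\in U_i$ with $|x-u|\le\eta r_i(x)$. Lemma 4.2, (4.1), (4.2), and (4.4) give $\|J_uf\|_{u,r_i(u)}\le C$. So $J_uf=\sum_bc_bP_b$ with $|c_b|\le C$. The function

$$g=f-\sum_bc_b\,\phi_{i,u,b}$$

satisfies $N(g)\le C$ and $J_ug=0$. Applying (4.2) at the smaller radius $\eta r_i(x)$, together with (4.4), we obtain $\|J_xg\|_{x,\eta r_i(x)}\le C$. Lemma 4.3 now gives

$$|g(x)|\le C\big(\eta^\theta W_i+W_{i+1}\big).$$

Since $|P(x)|\le CG+|g(x)|$, (5.1) follows.

Choose $\eta$ with $C_3\eta^\theta\le1/2$. This also fixes $L$. Then $W_i\le2C_3(G+W_{i+1})$, and at most $d$ iterations give $W_1\le CG$. Finally, if $N(f)\le1$, then $\|J_xf\|_{x,r_1(x)}\le(1+\Lambda)\sqrt d$, because $\lambda_1(x,r_1(x))=\Lambda$. Hence $\omega(x;\nu)\le CW_1\le CG$. □

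*Proof of Theorem 2.1* We first prove the lower bound, by Assouad's method [22]. Fix $T\in\mathcal T$ and apply Theorem 2.2 to $\nu=m\mu/T$. Choose $l$ uniformly from $\{1,\dots,L\}$ and independent uniform signs $\varepsilon_\phi$, and put

$$f=\frac14\sum_{\phi\in\mathcal G_l}\varepsilon_\phi\,\phi. \tag{5.2}$$

Any two points meet at most two of the supports, so all finite partial sums have Hölder norm at most $1/2$. By the Arzelà–Ascoli theorem, $\|f\|_s\le1/2$. Generate the sample by Proposition 3.2.

Fix $x$, and choose $l$ and $\phi\in\mathcal G_l$ with $|\phi(x)|\ge c\,\omega(x;\nu)$. Condition on this value of $l$ and on all signs except $\varepsilon_\phi$. The two remaining functions differ by $\phi/2$. By (3.3) and Pinsker's inequality, their sample laws are at total variation distance at most $2/3$. Any estimate is at distance at least $|\phi(x)|/4$ from one of their two values at $x$. Therefore every estimator satisfies

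$$P\big(|\hat f(x)-f(x)|\ge c\,\omega(x;\nu)\big)\ge\frac1{6L},\qquad\forall x\in\mathbb R^n. \tag{5.3}$$

The prior (5.2) does not depend on $x$. Integrating with respect to $Q$ thus gives $\mathcal R_m\ge c\int\omega(x;\nu)^2dQ$, and we take the supremum over $T$.

We turn to the upper bound. The constant function $m^{-1/2}$ shows that $\omega(x;m\mu/T)\ge m^{-1/2}$ for all $T\in\mathcal T$. In particular, $\Omega_m\ge1/m$. Choose disjoint Borel sets $V_1,\dots,V_I$ of total $Q$-mass at least $1-1/m$, and points $v_j\in V_j$, such that

$$|f(x)-f(v_j)|\le m^{-1/2},\qquad x\in V_j,\ \|f\|_s\le1.$$

Then $\omega(v_j;m\mu/T)\le2\omega(x;m\mu/T)$ for $x\in V_j$. Put $q_j=Q(V_j)$. For bounded Borel $g=(g_1,\dots,g_I)$ and $T\in\mathcal C$, let

$$\Psi(g,T)=\sum_jq_j\Big(\mathcal D_{v_j}(g_j)^2+\frac1m\int Tg_j^2\,d\mu\Big).$$

By (2.8) and Proposition 3.1, the corresponding algorithm satisfies

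$$E\|f_{\mathbf z}-f_\rho\|_Q^2\le CM^2\max_{T\in\mathcal C}\Psi(g,T)+\frac3m. \tag{5.4}$$

The function $\Psi$ is convex in $g$. It is affine and weakly continuous in $T$, which ranges over a weakly compact convex set. Under these conditions, Fan's minimax theorem [23] gives

$$\inf_g\max_{T\in\mathcal C}\Psi(g,T)=\max_{T\in\mathcal C}\inf_g\Psi(g,T). \tag{5.5}$$

Fix $T\in\mathcal C$, take $T'$ from Lemma 3.2, and put $\nu=m\mu/T'$. Let $w_j$ be given by Lemma 4.1 at $v_j$, and set $g_j=mw_j/T'\in L^1(\mu)$. Then

$$\int g_jf\,d\mu=\int w_jf\,d\nu,\qquad\frac1m\int Tg_j^2\,d\mu\le(1+A)\|w_j\|_{L^2(\nu)}^2.$$

Truncating $g_j$ does not increase the second integral, and it changes $\mathcal D_{v_j}(g_j)$ by an amount that tends to zero as the truncation level grows. Hence

$$\inf_g\Psi(g,T)\le(1+A)\sum_jq_j\,\omega(v_j;\nu)^2\le4(1+A)\Omega_m.$$

By (5.5), a single bounded $g$ satisfies $\max_{T\in\mathcal C}\Psi(g,T)\le5(1+A)\Omega_m$. Substituting it into (5.4) completes the proof. □

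*Proof of Theorem 2.3* Use the prior (5.2) for the present $\nu$. Changing one sign gives Kullback–Leibler divergence $\frac12\|\phi/2\|_{L^2(\nu)}^2\le1/8$. So (5.3) holds, and the lower bound follows by integration.

The objective in (2.5) is jointly continuous and strongly convex in $w$. Its minimizer is therefore unique and continuous in $x$ and the nodes. Taking $w_i=\sigma_i^{-2}w(x_i)$, with the function $w$ of Lemma 4.1, shows that the minimum is at most $\omega(x;\nu)^2$. The error at $x$ is thus Gaussian, with absolute mean and standard deviation at most $\omega(x;\nu)$. This gives the upper bound. □

*Proof of Theorem 2.4* Let $\nu$ be finite, and write $h=h(\cdot;\nu)$ and $\omega=\omega(\cdot;\nu)$. The functions $cr^s\chi_{x,r}$ with $r<h(x)$ show that $\omega\ge ch^s$.

Suppose that $s\le1$, $N_\nu(f)\le1$, and $|f(x)|=2r^s>0$. Then $|f|\ge r^s$ on $B(x,r)$, so $r\le h(x)$. Thus $\omega\le2h^s$ in this case.

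For general $s$ we prove

$$\int\omega^2\,d\nu\le C\int h^{2s}\,d\nu. \tag{5.6}$$

By Theorem 2.2, it suffices to show that each $\phi$, with $B=B_\phi$ of radius $r$, satisfies

$$\int\phi^2\,d\nu\le C\int_{2B}h^{2s}\,d\nu. \tag{5.7}$$

Taylor's formula at a boundary point of $B$ gives $|\phi|\le Cr^s$. So (5.7) holds if $h\ge r/4$ on $B$.

Otherwise choose $u_0\in B$ with $h(u_0)<r/4$. As long as $B(u_j,2h(u_j))$ contains a point where $h<h(u_j)/2$, take such a point as $u_{j+1}$. Since $h$ is bounded away from zero, this stops at some point $u$. The ball $B'=B(u,2h(u))$ lies in $B(u_0,4h(u_0))\subset2B$, and $h\ge h(u)/2$ on $B'$. By (2.6), $(2h(u))^{2s}\nu(B')>1$. Hence $\int_{2B}h^{2s}d\nu\ge4^{-2s}$. As $\int\phi^2d\nu\le1$, (5.7) follows.

The lower bound in (2.7) now comes from Theorem 2.1 with $T\equiv1$. For the upper bound, let $T\in\mathcal T$ and $N_{m\mu/T}(f)\le1$. Then

$$\frac m{\ell_m}\int f^2d\mu\le\int\frac mTf^2d\mu+m\,\mu(T>\ell_m)\le2.$$

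Thus $\omega(x;m\mu/T)^2\le2\,\omega(x;m\mu/\ell_m)^2$. Apply Theorem 2.1 and (5.6) with $\nu=m\mu/\ell_m$. □

*Proof of Theorem 2.5* (i) Put $\nu=m\mu$ and $\hat\nu=\sum_i\delta_{x_i}$. Given the inputs, the outputs are independent with variances at most $M^2$. By Lemma 4.1, the conditional mean squared error of (2.5) at $x$ is at most $M^2\omega(x;\hat\nu)^2$.

Let $w$ be given by Lemma 4.1 for $\nu$, and fix $t\in(n/2,s)$. Take a smooth compactly supported $\chi_0$ equal to 1 on $[-1,1]^n$. If $\|f\|_s\le1$, then $\chi_0f$ has norm at most $C$ in the Sobolev space $H^t$. Therefore

$$\omega(x;\hat\nu)\le\omega(x;\nu)+\|w\|_{L^2(\hat\nu)}+C\|w(\hat\nu-\nu)\|_{H^{-t}}.$$

Point masses are uniformly bounded in the Hilbert space $H^{-t}$. By independence, each of the last two terms has second moment at most $C\|w\|_{L^2(\nu)}^2$. So $E\,\omega(x;\hat\nu)^2\le C\omega(x;\nu)^2$. Integrate with respect to $Q$ and use the lower bound in (2.4).

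(ii) We hide a rough function at a scale finer than the spacing of the sample, a device known from lower bounds for variance estimation [24]. Write points as $(u,v)\in\mathbb R^{n-1}\times\mathbb R$. Fix $t\in(0,1)$, and let $Q$ be the point mass at $x^*=(0,t)$.

Let $D$ be the least even integer with $D^{n-1}\ge m^2$, and put $\epsilon=D^{-s}$. Since $s<(n-1)/4$, we have $\epsilon\sqrt m\to\infty$. Split the grid $U=\{1/D,2/D,\dots,1\}^{n-1}$ into $U_+$ and $U_-$ according to the parity of $Du_1$.

For a sign $\tau$ and signs $e=(e_u)_{u\in U}$, define a design $\mu_{\tau,e}$ as follows. Draw $u$ uniformly from $U$. If $u\in U_\tau$, let $v=\pm\epsilon$ with equal probabilities. Otherwise let $v=e_u\epsilon$. Take outputs $\pm1$ with regression function

$$f_{\tau,e}(u,v)=c_0\,\tau\,\chi_0(u,v)\Big(v-2\epsilon\sum_{u'\in U_{-\tau}}e_{u'}\,\chi\big(D(u-u'),0\big)\Big).$$

For a small constant $c_0=c_0(n,s)$, its Hölder norm is at most 1.

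On the support of the design, $f_{\tau,e}$ equals $c_0v$ over $U_+$ and $-c_0v$ over $U_-$, whatever $\tau$ and $e$ are. With probability at least $1/2$, no grid point is drawn twice. After averaging over independent uniform signs $e$, the sample laws for the two values of $\tau$ agree on this event. Since $f_{\tau,e}(x^*)=c_0\tau t$, an estimator that does not use the design has risk at least $c_0^2t^2/2$ for some $(\tau,e)$.

It remains to bound the minimax risk for these designs. Let $N_{m\mu_{\tau,e}}(f)\le1$, and fix $\delta\in(0,1)$. For large $m$, the points over $U_\tau\cap[0,\delta]^{n-1}$ have mass at least $\delta^{n-1}/4$. So some $u$ in this set satisfies $|f(u,\pm\epsilon)|\le C(m\delta^{n-1})^{-1/2}$. With $s'=\min\{s,2\}$, the mean value theorem gives

$$|f(0)|\le C\delta+o(1),\qquad|\partial_vf(0)|\le C\delta^{s'-1}+o(1),$$

uniformly in $f$, $\tau$, and $e$. As $\delta$ is arbitrary, Taylor's formula yields

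$$\limsup_{m\to\infty}\ \max_{\tau,e}\ \omega(x^*;m\mu_{\tau,e})\le Ct^{s'}.$$

By Theorem 2.1, the lower limit of the supremum in (ii) is at least $cM^{-2}t^{2-2s'}$. Since $s'>1$, letting $t\to0$ proves the assertion. □
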